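# Human-AI Collaboration with Regret Governed by the Number of Best Responses

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An AI agent that works with an unfamiliar person must learn how to respond while the task is under way. People differ in a great many ways, yet a few responses may serve all of them. It is natural to ask which of these two quantities sets the cost of learning.

We study this question in an episodic Markov game with horizon $H$, played for $K$ episodes. The game is known, and the human follows an unknown policy from a hypothesis set $\mathcal H$. The Maximize to Explore (MEX) algorithm [13] has regret of order $\sqrt{d_{\rm GEC}HK\log|\mathcal H|}$, where $d_{\rm GEC}$ is the generalized eluder coefficient. Li [10, Theorem 6] states that $|\mathcal H|$ can be replaced by a type number, the number of distinct optimal values. We show that this statement is false, and that no other algorithm attains it.

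Our main result is a valid bound of the intended kind. Suppose that a set of $n$ policies contains a best response to every hypothesis. In Section 5 we give an algorithm with regret

$$\widetilde O\Big(\sqrt{dK\log n}+dH\log|\mathcal H|\Big).$$

The size of the hypothesis set no longer multiplies $\sqrt K$. Here $d$ is an eluder dimension of the linearized problem, and the algorithm does not need to know it. It is small for linear hypothesis sets. It is also small for low-rank dynamics with unknown features, when the human's actions are visible. In one example our regret is $\widetilde O(\sqrt K)$, while MEX has regret $\Omega(K^{3/4})$ under every tuning.

Section 6 treats infinite hypothesis sets. An $\varepsilon$-approximation costs order $K\varepsilon^2$, compared with $K\varepsilon$ in [10, Theorem 14].

Section 7 shows that both terms of the bound are necessary, up to logarithms and the factor $H$ in the second. It also shows that $d$ cannot be replaced by $d_{\rm GEC}$. The dimension $d$ can be much larger than $d_{\rm GEC}$, but a switching rule retains the MEX guarantee in that case.

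## 2 Related Work

**Ad hoc teamwork:** Collaboration without prior coordination was formulated in [18]. Our model, and the aim of counting types instead of hypotheses, come from [10]. Smallest sets of best responses were studied as minimum coverage sets in [14].

**MEX and model-based algorithms:** The generalized eluder coefficient is due to [22]. The sharpest general model-based bound we know is that of Wang et al. [20]. For time-homogeneous MDPs it is $\widetilde O(\sqrt{d_E\sum_k{\rm Var}_k\log|\mathcal H|}+d_E\log|\mathcal H|)$. Here ${\rm Var}_k$ is the variance of the return in episode $k$, and $d_E$ is an $\ell_1$ eluder dimension [12][15]. Our bound does not adapt to variance, but it removes $\log|\mathcal H|$ from the square root. For linear mixture MDPs of dimension $m$, the known rate is $\widetilde O(m\sqrt K+m^2)$ [23].

**Bounds that count policies or values:** The decision-estimation framework gives bounds in $\log n$ for a coefficient computed over mixtures of whole-trajectory laws [3][4]. These bounds have no term in $|\mathcal H|$, so by Theorem 14(b) their coefficient is not controlled by $d$. Model-free bounds such as [11] count optimal value functions, which may be as numerous as the hypotheses. The closest result in form is [19]. It gives a PAC bound, by policy elimination, whose leading term depends on the logarithm of the number of policies. It requires a linear MDP with known features and an explorability condition.

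**Debiased estimation:** Making the error of a fitted model enter only at second order is the idea behind doubly robust evaluation [8] and orthogonal learning [5]. Finding the correction by convex duality follows minimax linear estimation [6][7]. Our contribution is to obtain such corrections online, from a few adaptively chosen near-optimal policies, with no coverage assumption on the data. Our confidence sets use bounded pairwise tests in the manner of [1].

**Lower bounds:** Theorem 14(a) adapts the known lower bound for bandits with grouped feedback [2]. Theorem 14(b) builds on rich-observation combination locks [9][16]. It uses random polynomials, a standard source of limited independence [21], to control $|\mathcal H|$.

## 3 Prerequisite

### 3.1 Episodic Finite Horizon MDP

The state set $S$ and action set $A$ are finite, and the initial state is fixed. At step $h\in\{1,\dots,H\}$, the AI agent and the human simultaneously choose actions $a_h$ and $b_h$. They receive $r_h(s_h,a_h,b_h)\ge0$, and the state moves to $s_{h+1}\sim\mathbb P_h(\cdot|s_h,a_h,b_h)$. Both $r$ and $\mathbb P$ are known. Rewards along any feasible path, from any step and state, sum to at most one. The discounted rewards of [10] fit this model after rescaling.

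Policies are Markov and may depend on the step. We write $\mu,\nu$ for policies of the AI agent and $\pi$ for policies of the human. Let $V(\mu,\pi)$ be the expected return, and let $V^*(\pi)=\max_\mu V(\mu,\pi)$. The human uses a fixed $\pi^*\in\mathcal H$. If the AI agent plays $\mu^k$ in episode $k$, then

$${\rm Reg}(K)=\sum_{k=1}^K\big[V^*(\pi^*)-V(\mu^k,\pi^*)\big].$$

After step $h$ the agent observes $o_h=(r_h,s_{h+1})$. Our results also hold when $o_h$ includes $b_h$. Let $P_h^\pi(o|s,a)$ be the law of $o_h$, and note that it is linear in $\pi$. For deterministic $\mu$, the trajectory $\xi=(o_1,\dots,o_H)$ has law $P^{\mu,\pi}$, with expectation $\mathbb E^{\mu,\pi}$. We use the Hellinger distances

$$D(p,q)^2=\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2,\qquad D_\mu(\pi,\pi')=D(P^{\mu,\pi},P^{\mu,\pi'}).$$

The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ also hides logarithms of $K$, $H$, $1/\delta$ and dimensions.

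### 3.2 Maximize to Explore Algorithm

An oracle $\psi$ assigns a best response to each hypothesis. In episode $k$, MEX selects the $\pi^k\in\mathcal H$ that maximizes $V^*(\pi)$ plus $\eta$ times the log-likelihood of the data, and plays $\psi(\pi^k)$.

The training error of a sequence $\pi^1,\dots,\pi^K\in\mathcal H$ is

$$E=\frac12\sum_{k}\sum_{i<k}\sum_h\mathbb E^{\psi(\pi^i),\pi^*}D\big(\mathbb P_h^{\pi^k}(\cdot|s_h,a_h),\mathbb P_h^{\pi^*}(\cdot|s_h,a_h)\big)^2,$$

where $\mathbb P_h^\pi$ is the induced law of the next state. At the tolerance used in [10], $d_{\rm GEC}$ is the least $d_0$ such that every sequence satisfies

$$\sum_k\big[V^*(\pi^k)-V(\psi(\pi^k),\pi^*)\big]\le\sqrt{d_0E}+\sqrt{d_0HK}+\sqrt{HK}.\tag{1}$$

We take $d_{\rm GEC}\ge1$ by convention. The guarantee of [13] has the form

$${\rm Reg}(K)\lesssim\sqrt{d_{\rm GEC}HK\log(H|\mathcal H|/\delta)}.\tag{2}$$

## 4 Classifying Agents by Best Responses

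### 4.1 Response Sets

**Definition 1.** *(Response set)* A set $\mathcal R$ of deterministic policies is a response set if it contains a best response to every $\pi\in\mathcal H$. The response number $n(\mathcal H)$ is the smallest size of such a set.

### 4.2 Type Number

The type number $n^\psi(\mathcal H)$ of [10] counts the distinct values $V^*(\pi)$. The strong type number $n_{\rm stype}(\mathcal H)$ counts the classes of hypotheses that share both their optimal value and their set of best responses.

The argument in [10] puts $n^\psi$ in place of $|\mathcal H|$ in the union bound behind (2). This step fails because hypotheses with equal values can have different likelihoods.

**Lemma 2.** *We have $n(\mathcal H)\le\min\{|\psi(\mathcal H)|,n_{\rm stype}(\mathcal H)\}$. If each class of hypotheses with equal optimal value has a common best response, then also $n(\mathcal H)\le n^\psi(\mathcal H)$.*

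**Proof.** Each bound counts classes that have a common best response. A randomized Markov policy is a mixture of deterministic ones, with weights that do not depend on the human. Any member of the mixture is optimal whenever the mixture is. Choose one such member for each class. □

**Example 3.** Two players earn one unit if they choose the same side. The human chooses left with an unknown probability $p\in[0,1]$. The optimal value $\max\{p,1-p\}$ takes infinitely many values, but $n(\mathcal H)=2$.

From now on we fix a response set $\mathcal R$, for instance a smallest one, and write $n=|\mathcal R|$.

## 5 Regret Analysis for Finite Hypothesis Set

### 5.1 Linearized Eluder Dimension

Put $x^\pi=P^\pi-P^{\pi^*}$, and let $\mathcal C$ be the convex hull of $\{\pm x^\pi:\pi\in\mathcal H\}$. For $x$ in the span of $\mathcal C$ and a table $f=(f_h(s,a,o))$, define

$$\langle x,f\rangle_\mu=\sum_h\mathbb E^{\mu,\pi^*}\sum_ox_h(o|s_h,a_h)f_h(s_h,a_h,o),\qquad \|f\|_\mu^2=\sum_h\mathbb E^{\mu,\pi^*}f_h(s_h,a_h,o_h)^2,$$

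$$\ell_\mu(x)=\max_{|f|\le1}\Big\{\langle x,f\rangle_\mu-\tfrac12\|f\|_\mu^2\Big\}.\tag{3}$$

The quantity $\ell_\mu$ plays the role of the Hellinger training error, and it remains defined for signed combinations of hypotheses. It is nonnegative, even and convex. Convexity and the substitution $f\mapsto\lambda f$ give

$$\lambda^2\ell_\mu(x)\le\ell_\mu(\lambda x)\le\lambda\ell_\mu(x)\qquad(0\le\lambda\le1).\tag{4}$$

A subscript $\mathcal B\subset\mathcal R$ denotes the sum over the members of $\mathcal B$. The maximum in (3) is attained entry by entry, at a table that does not depend on $\mu$. Hence (3) also holds with $\mathcal B$ in place of $\mu$.

**Definition 4.** *(Linearized eluder dimension)* A response $\mu$ is $\tau$-independent of $\mathcal B$ if some $x$ in the dilated hull $K\mathcal C$ satisfies $\ell_{\mathcal B}(x)\le\tau<\ell_\mu(x)$. The dimension $d$ is the greatest length, over $\tau\in[1/K,1]$, of a sequence in $\mathcal R$ whose members are each $\tau$-independent of their predecessors. We take $d\ge1$ by convention.

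Like $d_{\rm GEC}$, this dimension involves expectations under the true human policy only. A sequence as in Definition 4 cannot contain two responses with the same function $\ell_\mu$. In particular, $d\le n$.

**Proposition 5.** *We have $d\lesssim m\log(2mHK)$ in each of the following cases.*

*(a) The set $\mathcal H$ lies in an affine space of dimension $m$.*

*(b) The vectors $(P^{\mu,\pi^*}(s_h=s,a_h=a))_{h,s,a}$, for $\mu\in\mathcal R$, span at most $m$ dimensions.*

*(c) The human's actions are observed, and the vectors $(P^{\mu,\pi^*}(s_h=s))_{h,s}$ span at most $m$ dimensions.*

**Proof.** See Appendix 8.3. □

### 5.2 Certify and Eliminate Algorithm

To estimate values to accuracy $\alpha$, the algorithm learns the human's policy only to Hellinger accuracy about $\sqrt\alpha$. It then estimates one linear correction for each response.

Set $\beta=16\log(2|\mathcal H|/\delta)$ and $\iota=\log(4n\log_2(2K)/\delta)$. Summing over the episodes played so far, with $0/0=0$, define

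$$T(\pi,\pi')=\sum_i\frac{P^{\mu^i,\pi'}(\xi^i)-P^{\mu^i,\pi}(\xi^i)}{P^{\mu^i,\pi'}(\xi^i)+P^{\mu^i,\pi}(\xi^i)},\qquad \mathcal V=\Big\{\pi\in\mathcal H:\max_{\pi'\in\mathcal H}T(\pi,\pi')\le\beta\Big\}.$$

**Definition 6.** *(Certificate)* Given $\alpha$, $\mathcal B$ and $\mathcal V$, a certificate for $\mu$ is a number $c$ and a table $g$ with $|g|\le4$. The sum $G=\sum_hg_h(s_h,a_h,o_h)$ must satisfy, for every $\pi\in\mathcal V$,

$$\Big|V(\mu,\pi)-c-\sum_{\nu\in\mathcal B}\mathbb E^{\nu,\pi}G\Big|\le73\alpha,\qquad\sum_{\nu\in\mathcal B}\mathbb E^{\nu,\pi}G^2\le16+3H\alpha.\tag{5}$$

Finding a certificate is a convex feasibility problem whose data are known to the agent.

**Algorithm.** Start with the active set $U=\mathcal R$. For $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha\ge1/K$, run the following phase.

1. Set $\mathcal B=\emptyset$. While some $\mu\in U$ has no certificate, add it to $\mathcal B$, play it for $k_1=\lceil588H\beta/\alpha\rceil$ episodes, and update $\mathcal V$.
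2. Fix a certificate $(c^\mu,g^\mu)$ for each $\mu\in U$. Play each $\nu\in\mathcal B$ for $k_2=\lceil(32/\alpha^2+12H/\alpha)\iota\rceil$ fresh episodes. Set $\widehat V(\mu)=c^\mu+k_2^{-1}\sum_\xi G^\mu(\xi)$, where the sum runs over all these episodes.
3. Remove from $U$ every $\mu$ with $\widehat V(\mu)<\max_{\mu'\in U}\widehat V(\mu')-148\alpha$.

Stop when $K$ episodes have been played. If the phases finish earlier, play any member of $U$ for the remaining episodes.

### 5.3 Main Theorem: Finite Hypothesis Set

**Theorem 7.** *Let $\mathcal H$ be finite and $\pi^*\in\mathcal H$. With probability at least $1-\delta$, Certify and Eliminate satisfies*

$${\rm Reg}(K)\lesssim\sqrt{dK\iota}+dH\big(\log|\mathcal H|+\iota\big)\log(2K),\qquad\iota=\log\frac{4n\log_2(2K)}{\delta}.$$

**Proof.** See Appendix 8.2. □

**Corollary 8.** *Let $B_1$ be the bound of Theorem 7. Suppose another algorithm has regret at most a known number $B_2$ with probability $1-\delta$, as in (2). Then one algorithm, which does not know $d$, has regret at most $2\min\{B_1,B_2\}$ with probability $1-2\delta$.*

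**Proof.** The proof of Theorem 7 charges $592\alpha$ to each episode of phase $\alpha$, and $592/K$ to each episode after the last phase. These charges are observable, dominate the regret, and sum to at most $B_1$. Switch to the other algorithm just before their sum would exceed $B_2$. □

**Example 9.** Suppose the human's actions are observed and each kernel $\mathbb P_h^{\pi^*}$ has rank at most $m$, with unknown factors. Proposition 5(c) applies with dimension $mH$. For a smallest response set, the regret is

$$\widetilde O\big(\sqrt{mHK\log(2n)}+mH^2\log|\mathcal H|\big).$$

Fix $m$ and $H$, let $n$ be polynomial in $K$, and let $\log|\mathcal H|=\sqrt K$. Then this bound is $\widetilde O(\sqrt K)$, whereas (2) is at least $K^{3/4}$.

## 6 Regret Analysis for Infinite Hypothesis Set

Now let $\mathcal H=\mathcal H_{\rm inf}$ be arbitrary, with $\pi^*\in\mathcal H_{\rm inf}$. Both $\mathcal R$ and $d$ refer to $\mathcal H_{\rm inf}$.

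### 6.1 Approximation by a Finite Hypothesis Set

**Definition 10.** *($\varepsilon$-approximation)* A finite set $\mathcal H_{\rm fin}$ is an $\varepsilon$-approximation if every $\pi\in\mathcal H_{\rm inf}$ has a representative $\bar\pi\in\mathcal H_{\rm fin}$ with $\max_{\mu\in\mathcal R}D_\mu(\pi,\bar\pi)\le\varepsilon$.

Approximation in [10] is measured by a norm on policies. To compare the two, note that

$$D_\mu(\pi,\bar\pi)^2\le\sum_h\max_sD\big(\pi_h(\cdot|s),\bar\pi_h(\cdot|s)\big)^2.$$

If all action probabilities are at least $p_0$, this gives $D_\mu(\pi,\bar\pi)\le\|\pi-\bar\pi\|_2/(2\sqrt{p_0})$.

We run the same algorithm with

$$\beta=16\log\frac{2|\mathcal H_{\rm fin}|}{\delta}+6K\varepsilon^2,\qquad\mathcal V=\Big\{\pi\in\mathcal H_{\rm inf}:\max_{\pi'\in\mathcal H_{\rm fin}}T(\bar\pi,\pi')\le\beta\Big\}.\tag{6}$$

The finite case corresponds to $\bar\pi=\pi$ and $\varepsilon=0$.

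### 6.2 Main Theorem: Infinite Hypothesis Set

**Theorem 11.** *For any $\varepsilon$-approximation, with probability at least $1-\delta$,*

$${\rm Reg}(K)\lesssim\sqrt{dK\iota}+dH\big(\log|\mathcal H_{\rm fin}|+K\varepsilon^2+\iota\big)\log(2K).$$

**Proof.** Appendices 8.1 and 8.2 are written for the confidence set (6). Substitute its $\beta$ into (12). □

**Corollary 12.** *If $\mathcal H_{\rm inf}$ lies in an affine space of dimension $m$, then*

$${\rm Reg}(K)=\widetilde O\big(\sqrt{mK\log(2n)}+mH(m+\log n)\big).$$

**Proof.** Use the norm $\max_{h,s,a}\|x_h(\cdot|s,a)\|_1$. The kernels $P^\pi$ lie in a ball of radius $2$ of dimension at most $m$. They therefore have a $1/(HK)$-net of size at most $(1+4HK)^m$. Then $D_\mu(\pi,\bar\pi)^2\le\|P^{\mu,\pi}-P^{\mu,\bar\pi}\|_1\le1/K$. Apply Theorem 11 and Proposition 5(a). □

The leading term improves on $m\sqrt K$ when $\log n\ll m$.

**Remark 13.** Suppose that $\log|\mathcal H_{\rm fin}|\lesssim\varepsilon^{-p}$ for every $\varepsilon$, and that $d$, $H$ and $\log n$ are polylogarithmic in $K$. Taking $\varepsilon=K^{-1/(2+p)}$ gives regret $\widetilde O(\sqrt K+K^{p/(2+p)})$. This is $\widetilde O(\sqrt K)$ for every $p\le2$. Balancing (2) against $K\varepsilon$ gives only $K^{(1+p)/(2+p)}$.

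## 7 Lower Bounds

In each part of the next theorem, the bounds on $d$ and $d_{\rm GEC}$ hold for every $\pi^*\in\mathcal H$. Every algorithm suffers the stated regret for some $\pi^*\in\mathcal H$.

**Theorem 14.**

*(a) For integers $J\ge32$, $M\ge1$ and $K\ge J\log(2+M)$, there is an instance with $H=2$, $n=|\mathcal H|=JM$ and $d\le J$, on which*

$$\mathbb E\,{\rm Reg}(K)\gtrsim\sqrt{JK\log(1+M)}.$$

*(b) For integers $J\ge24$, $t\ge1$ and $K\ge Jt/24$, there are an instance and an oracle with*

$$n^\psi=1,\qquad n\le48Jt,\qquad H\lesssim\log(2t),\qquad\log|\mathcal H|\lesssim\log J+t\log^2(2t),$$

$$d\lesssim JH\log(2JHK),\qquad d_{\rm GEC}\le1+(J+H)Jt/K,$$

*on which $\mathbb E\,{\rm Reg}(K)\ge Jt/48$. Any single hypothesis is an $\varepsilon$-approximation with $\varepsilon^2=Jt/(12K)$.*

**Proof.** See Appendix 8.4. □

For $M\ge J$, part (a) has order $\sqrt{dK\log n}$. Part (b) has order $d\log|\mathcal H|$ up to logarithms of $J$ and $K$. Its regret also equals $K\varepsilon^2/4$, so taking $J=24$ shows that the exponent $2$ in Theorem 11 is optimal. We do not know whether the factor $H$ in our additive term is necessary.

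**Corollary 15.** *No algorithm satisfies (2) with $|\mathcal H|$ replaced by $n^\psi$ or by $n$. No algorithm satisfies Theorem 7 with $d$ replaced by $d_{\rm GEC}$.*

**Proof.** Take $J=24$ and $t=K$ in Theorem 14(b). The expected regret is at least $K/2$, so the regret is at least $K/4$ with probability at least $1/3$. Yet $n^\psi=1$, and $H$, $d_{\rm GEC}$ and $\log n$ are all $O(\log K)$.

For the second statement, take $t=\lceil\sqrt K\rceil$ and $J=\lceil K^{1/4}\rceil$. Then $d_{\rm GEC}=O(1)$ and the expected regret is $\Omega(K^{3/4})$. The proposed bound, with $\delta=1/K$, would give $\widetilde O(\sqrt K)$. □

These instances also fit the stationary discounted model of [10]. Include the step in the state and take the discount factor $1-1/H$, which changes only constants.

Finally, MEX itself does not satisfy Theorem 7.

**Proposition 16.** *For integers $100\le t\le K/2$, there is an instance with $H=d=n^\psi=1$, $n=n_{\rm stype}=2$ and $\log|\mathcal H|\le1+2t\log K$. On it, MEX has expected regret at least $0.04\sqrt{Kt}$ for every $\eta>0$.*

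**Proof.** See Appendix 8.5. □

On this instance Theorem 7 gives $\widetilde O(\sqrt K+t)$. The choice $t=\lceil\sqrt K\rceil$ gives the separation stated in the introduction.

## 8 Appendix

### 8.1 Lemmas

For distributions $p,q$ and a function $f$, the Cauchy–Schwarz and triangle inequalities give

$$|\mathbb E_pf-\mathbb E_qf|\le D(p,q)\Big(\sqrt{\mathbb E_pf^2}+\sqrt{\mathbb E_qf^2}\Big),\tag{7}$$

$$\sqrt{\mathbb E_pf^2}\le\sqrt{\mathbb E_qf^2}+\|f\|_\infty D(p,q).\tag{8}$$

In particular, $\|p-q\|_1\le2D(p,q)$.

**Lemma 17.** *With probability at least $1-\delta/2$, the following holds at all times. The set (6) contains $\pi^*$, and every $\pi\in\mathcal V$ satisfies $\sum_iD_{\mu^i}(\pi,\pi^*)^2\le49\beta$.*

**Proof.** Fix $\pi'\in\mathcal H_{\rm fin}$ and condition on the history before episode $i$. Let $p=P^{\mu^i,\bar\pi^*}$, $p'=P^{\mu^i,\pi'}$ and $f=(p'-p)/(p'+p)$. Put

$$\Delta_i=\sum_\xi\frac{(p'-p)^2}{p'+p}\ge D(p,p')^2.$$

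Since $\mathbb E_pf+\mathbb E_{p'}f=0$ and $\mathbb E_{p'}f-\mathbb E_pf=\Delta_i$, we have $\mathbb E_pf=-\Delta_i/2$. Also $\mathbb E_pf^2\le\Delta_i$.

The true law is within distance $\varepsilon$ of $p$, and $|f|\le1$. Under the true law, (7) and (8) therefore give

$$\mathbb Ef^2\le2\Delta_i+2\varepsilon^2,\qquad\mathbb Ef\le-\frac{\Delta_i}2+\varepsilon(2\sqrt{\Delta_i}+\varepsilon)\le-\frac{\Delta_i}4+5\varepsilon^2.$$

Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $16\log\mathbb Ee^{f/16}\le-\Delta_i/8+6\varepsilon^2$. Apply Ville's inequality and a union bound over $\pi'$. With probability at least $1-\delta/2$, at all times and for all $\pi'$,

$$T(\bar\pi^*,\pi')\le\beta-\tfrac18\sum_iD_{\mu^i}(\bar\pi^*,\pi')^2.$$

Thus $\pi^*\in\mathcal V$. If $\pi\in\mathcal V$, then $T(\bar\pi^*,\bar\pi)=-T(\bar\pi,\bar\pi^*)\ge-\beta$. So the sum on the right is at most $16\beta$ for $\pi'=\bar\pi$. By the triangle inequality, $\sum_iD_{\mu^i}(\pi,\pi^*)^2\le3(16\beta+2K\varepsilon^2)\le49\beta$. □

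**Lemma 18.** *Let $\zeta_h=D(P_h^\pi(\cdot|s_h,a_h),P_h^{\pi^*}(\cdot|s_h,a_h))$. Under both $P^{\nu,\pi}$ and $P^{\nu,\pi^*}$, we have $\mathbb E\zeta_h^2\le4D_\nu(\pi,\pi^*)^2$. Moreover, $\ell_\nu(x^\pi)\le12HD_\nu(\pi,\pi^*)^2$.*

**Proof.** Let $\omega$ and $\omega^*$ be the two laws of $(s_h,a_h)$. By the triangle inequality and data processing,

$$\sqrt{\mathbb E_{\omega^*}\zeta_h^2}=D(\omega^*\otimes P_h^\pi,\omega^*\otimes P_h^{\pi^*})\le D(\omega^*,\omega)+D(\omega\otimes P_h^\pi,\omega^*\otimes P_h^{\pi^*})\le2D_\nu(\pi,\pi^*).$$

The argument for $\omega$ is symmetric.

Next, take numbers $p,q\ge0$ and $|f|\le1$, and put $w=\sqrt p-\sqrt q$. Then

$$f(p-q)-\tfrac12qf^2=fw^2+\big(2wf\sqrt q-\tfrac12qf^2\big)\le3w^2.$$

Hence $\ell_\nu(x^\pi)\le3\sum_h\mathbb E^{\nu,\pi^*}\zeta_h^2$, which gives the second claim. □

For $\mu\in\mathcal R$, let $V_h^\mu$ be its value function against $\pi^*$. For a feasible observation $o$ with reward $r$ and next state $s'$, set

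$$e_h^\mu(s,a,o)=r+V_{h+1}^\mu(s')-V_h^\mu(s).$$

Set the other entries to zero, and define $\Lambda_\mu(x)=\langle x,e^\mu\rangle_\mu$. We have $|e^\mu|\le1$. Under $P^{\mu,\pi^*}$, the $e_h^\mu$ are the martingale differences of the return, so $\|e^\mu\|_\mu^2\le1/4$. By (3),

$$\Lambda_\mu(x)\le\ell_\mu(x)+\tfrac18.\tag{9}$$

The next lemma bounds the error of this linearization, with no loss in the horizon.

**Lemma 19.** *For every $\pi$, we have $|V(\mu,\pi)-V(\mu,\pi^*)-\Lambda_\mu(x^\pi)|\le69\,\ell_\mu(x^\pi)$.*

**Proof.** Both sides are continuous in $\pi^*$. By replacing $\pi^*$ with $(1-\lambda)\pi^*+\lambda\pi$ and letting $\lambda\downarrow0$, we may assume $P_h^\pi\ll P_h^{\pi^*}$. All expectations below are under $P^{\mu,\pi^*}$.

Let $F\in[0,1]$ be the return, and write $e_h=e_h^\mu(s_h,a_h,o_h)$. Define

$$u_h=\frac{x_h^\pi(o_h|s_h,a_h)}{P_h^{\pi^*}(o_h|s_h,a_h)},\qquad M_h=\prod_{j\le h}(1+u_j).$$

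The $u_h$ are martingale differences. Moreover, $V(\mu,\pi)=\mathbb E[M_HF]$ and $\Lambda_\mu(x^\pi)=\sum_h\mathbb E[u_he_h]$.

Let $[u]$ denote $u$ clipped to $[-1,1]$, and let

$$\rho(u)=\max_{|f|\le1}\big(fu-\tfrac12f^2\big)=\tfrac12[u]^2+|u-[u]|.$$

Then $\ell:=\ell_\mu(x^\pi)=\sum_h\mathbb E\rho(u_h)$.

**A maximal inequality.** Let $\sigma$ be the first $h$ with $M_h>2$, or $\infty$ if there is none. The variables $v_h=M_{h-1}\mathbf 1\{h\le\sigma\}$ are predictable and lie in $[0,2]$. They satisfy $M_{h\wedge\sigma}-1=\sum_{j\le h}v_ju_j$. Put $W=\max_h|M_{h\wedge\sigma}-1|$.

Split $u_h=u_h'+u_h''$, where $u_h'$ is $[u_h]$ minus its conditional mean. Then $W\le W'+W''$, where $W'=\max_h|\sum_{j\le h}v_ju_j'|$ and $W''=2\sum_h|u_h''|$. Doob's inequality gives $\mathbb EW'^2\le16\sum_h\mathbb E[u_h]^2$, where the square is taken inside the expectation. Also $\mathbb EW''\le4\sum_h\mathbb E|u_h-[u_h]|$. Since $\rho(W)\le W'^2/2+W''$, we obtain

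$$\mathbb E\rho(W)\le16\ell.\tag{10}$$

The quantity to be bounded equals

$$\underbrace{\mathbb E\big[(M_H-M_{H\wedge\sigma})F\big]}_{\text{Term (i)}}+\underbrace{\sum_h\mathbb E\big[(v_h-1)u_he_h\big]}_{\text{Term (ii)}}.$$

**Term (i).** By optional stopping, this is a difference of two numbers between $0$ and $\mathbb E[M_\sigma\mathbf 1\{\sigma\le H\}]$. On $\{\sigma\le H\}$ we have $W>1$ and $M_\sigma\le W+1\le4\rho(W)$. By (10), the term has absolute value at most $64\ell$.

**Term (ii).** The sequence $w_h=\max_{j\le h}(v_j-1)^2$, with $w_0=0$, is predictable and nondecreasing. It satisfies $w_H\le\min\{1,W^2\}\le2\rho(W)$. Every conditional variance of $F$ is at most $1/4$. Therefore

$$\sum_h\mathbb E[w_he_h^2]=\sum_j\mathbb E\Big[(w_j-w_{j-1})\sum_{h\ge j}e_h^2\Big]\le\tfrac14\mathbb Ew_H\le8\ell.$$

Since $|(v_h-1)e_h|\le1$, the definition of $\rho$ gives $|(v_h-1)u_he_h|\le\rho(u_h)+w_he_h^2/2$. So the term has absolute value at most $5\ell$. □

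**Lemma 20.** *Let $\alpha\in[1/K,1]$, and suppose that*

$$\sum_{\nu\in\mathcal B}D_\nu(\pi,\pi^*)^2\le\frac{\alpha}{12H}\quad\text{for all }\pi\in\mathcal V.\tag{11}$$

*If $\mu$ is neither $1$-independent nor $\alpha$-independent of $\mathcal B$, then $\mu$ has a certificate.*

**Proof.** Take $x\in\alpha^{-1}\mathcal C\subset K\mathcal C$, and put $\lambda=\max\{1,\ell_{\mathcal B}(x)\}$. By (4), $\ell_{\mathcal B}(x/\lambda)\le1$. Since $\mu$ is not $1$-independent, $\ell_\mu(x/\lambda)\le1$. Then (9) gives $\Lambda_\mu(x)\le9\lambda/8\le2+2\ell_{\mathcal B}(x)$. In other words,

$$\inf_{x\in\alpha^{-1}\mathcal C}\ \max_{|f|\le1}\Big\{2\langle x,f\rangle_{\mathcal B}-\|f\|_{\mathcal B}^2-\Lambda_\mu(x)\Big\}\ge-2.$$

The objective is continuous. It is affine in $x$ on a convex set and concave in $f$ on a compact convex set. Sion's minimax theorem [17] therefore lets us exchange the infimum and the maximum. This yields a single table $f$, with $|f|\le1$, such that

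$$\Lambda_\mu(x)-2\langle x,f\rangle_{\mathcal B}\le2-\|f\|_{\mathcal B}^2\qquad\text{for all }x\in\alpha^{-1}\mathcal C.$$

Taking $x=0$ and $x=\pm x^\pi/\alpha$, we find

$$\|f\|_{\mathcal B}^2\le2,\qquad|\Lambda_\mu(x^\pi)-2\langle x^\pi,f\rangle_{\mathcal B}|\le2\alpha.$$

Let $c=V(\mu,\pi^*)$. Let $g_h(s,a,\cdot)$ be $2f_h(s,a,\cdot)$ centered under $P_h^{\pi^*}(\cdot|s,a)$, so that $|g|\le4$. We verify (5) for each $\pi\in\mathcal V$.

**Bias.** Let $Z=2\sum_h\sum_ox_h^\pi(o|s_h,a_h)f_h(s_h,a_h,o)$. Then

$$\mathbb E^{\nu,\pi}G=\mathbb E^{\nu,\pi}Z,\qquad\mathbb E^{\nu,\pi^*}Z=2\langle x^\pi,f\rangle_\nu.$$

We have $|Z|\le4\sum_h\zeta_h$. By Lemma 18, the $L_2$ norm of $Z$ is at most $8HD_\nu(\pi,\pi^*)$ under both laws. By (7) and (11),

$$\Big|\sum_{\nu\in\mathcal B}\mathbb E^{\nu,\pi}G-2\langle x^\pi,f\rangle_{\mathcal B}\Big|\le16H\sum_{\nu\in\mathcal B}D_\nu(\pi,\pi^*)^2\le\tfrac43\alpha.$$

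Lemma 18 and (11) also give $\ell_{\mathcal B}(x^\pi)\le\alpha$. Since $\mu$ is not $\alpha$-independent, $\ell_\mu(x^\pi)\le\alpha$. By Lemma 19, the total bias is at most $(69+2+\frac43)\alpha\le73\alpha$.

**Second moment.** Under $\pi^*$ the terms of $G$ are martingale differences. Hence $\sum_\nu\mathbb E^{\nu,\pi^*}G^2\le4\|f\|_{\mathcal B}^2\le8$. Since $|G|\le4H$, (8) and (11) give

$$\sum_{\nu\in\mathcal B}\mathbb E^{\nu,\pi}G^2\le16+32H^2\cdot\frac\alpha{12H}\le16+3H\alpha.\qquad\square$$

The true policy is used here only to prove that a certificate exists. The algorithm may use any certificate.

### 8.2 Proof of Theorem 7

**Proof.** We bound the estimation error, then the length of a phase, and then the regret.

**Estimation error.** Condition on the history at the start of Step 2, and suppose $\pi^*\in\mathcal V$. By (5), the mean of $\widehat V(\mu)$ is within $73\alpha$ of $V(\mu,\pi^*)$. Its centered summands are independent and bounded by $8H/k_2$. Their total variance is at most $(16+3H\alpha)/k_2$. By Bernstein's inequality, a deviation above $\alpha$ has probability at most

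$$2\exp\Big(-\frac{k_2\alpha^2}{32+12H\alpha}\Big)\le2e^{-\iota}.$$

There are at most $n$ responses and $\log_2(2K)$ phases. So with probability at least $1-\delta$, the conclusion of Lemma 17 holds and every estimate has error at most $74\alpha$. We work on this event.

A best response to $\pi^*$ is never removed, and every survivor of phase $\alpha$ has gap at most $296\alpha$. Hence each episode of phase $\alpha$ has regret at most $592\alpha$. The last phase has $\alpha<2/K$, so each later episode has regret at most $592/K$.

**Length of a phase.** Whenever Step 1 looks for certificates, each member of $\mathcal B$ has been played at least $k_1$ times. Lemma 17 then implies (11). By Lemma 20, every added response is $1$-independent or $\alpha$-independent of the current $\mathcal B$.

Independence of a set implies independence of its subsets. So there are at most $d$ additions of each kind, and $|\mathcal B|\le2d$. Phase $\alpha$ therefore uses $K_\alpha\le\min\{K,2d(k_1+k_2)\}$ episodes. This gives

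$$\alpha K_\alpha\lesssim\min\{\alpha K,d\iota/\alpha\}+dH(\beta+\iota).$$

**Summing over phases.** Split the sum of the minima at $\alpha=\sqrt{d\iota/K}$. Both parts are geometric series, so

$${\rm Reg}(K)\le592\Big(1+\sum_\alpha\alpha K_\alpha\Big)\lesssim\sqrt{dK\iota}+dH(\beta+\iota)\log(2K).\tag{12}$$

For a finite hypothesis set, $\beta\lesssim\log|\mathcal H|+\iota$. □

### 8.3 Proof of Proposition 5

**Proof.** Let $\mu_1,\dots,\mu_d$ be a $\tau$-independent sequence with witnesses $x_1,\dots,x_d\in K\mathcal C$. We have $\ell_{\mu_j}(x_i)/\tau\le B:=2HK^2$. We construct a matrix $Q$ of rank at most $m$ with

$$|Q_{ji}|\le B,\qquad Q_{ii}>1,\qquad\sum_{j<i}Q_{ji}^2\le1.$$

In case (b), take $Q_{ji}=\ell_{\mu_j}(x_i)/\tau$. The rank bound holds because $\ell_\mu(x)$ is the inner product of the occupancy vector of $\mu$ with a cost vector that depends only on $x$.

In case (c), the entries of $x_h$ and $P_h^{\pi^*}$ share the factor $\mathbb P_h(s'|s,a,b)$. This factor comes out of the entrywise maximum in (3) and sums to one over $s'$. The cost is then independent of $a$, and the same matrix works.

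In case (a), the span of $\mathcal C$ has dimension at most $m$. On this span, let $N_j$ be the seminorm with unit ball $\{\ell_{\mu_j}\le\tau\}$. By (4):

- if $\ell_{\mu_j}(x)\le\tau$, then $N_j(x)^2\le\ell_{\mu_j}(x)/\tau$;
- otherwise, $1<N_j(x)\le\ell_{\mu_j}(x)/\tau$.

By the Hahn–Banach theorem, there is a linear $\phi_j$ with $|\phi_j|\le N_j$ and $\phi_j(x_j)=N_j(x_j)$. Take $Q_{ji}=\phi_j(x_i)$.

We finish with the usual determinant argument. Write $Q_{ji}=u_j^\top v_i$ in dimension ${\rm rank}\,Q$. Define the positive definite matrices

$$\Sigma_i=\frac1{dB^2}\sum_{j\le d}u_ju_j^\top+\sum_{j<i}u_ju_j^\top.$$

Then $v_i^\top\Sigma_iv_i\le2$, so Cauchy–Schwarz gives $u_i^\top\Sigma_i^{-1}u_i\ge1/2$. Hence

$$(3/2)^d\le\det\Sigma_{d+1}/\det\Sigma_1\le(1+dB^2)^m,$$

which implies $d\lesssim m\log(2mB)$. □

### 8.4 Proof of Theorem 14

In all constructions, the human plays a fixed action wherever none is specified. Unused actions duplicate specified ones.

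**Proof of (a).** At step 1 the AI agent chooses one of $J$ doors. At step 2 it chooses $i\in\{1,\dots,M\}$, while the human chooses $b\in\{0,1\}^M$. The reward is $b_i$, and the next state records $b$.

Put $t=\lceil8K/J\rceil$, so that $t\le9K/J\le K/2$. Put $\kappa=\frac12\sqrt{\log(1+M/16)/t}\le\frac12$. Under hypothesis $(j,i)$, all bits are independent and fair, except that bit $i$ behind door $j$ has mean $\frac12+\kappa$. The responses are the $JM$ pairs $(j,i)$. The function $\ell_\mu$ depends only on the door, so $d\le J$.

Consider a reference human whose bits are all fair. Against this human, the algorithm visits some door $j$ more than $t$ times with probability at most $1/8$. Among the samples behind door $j$, this event depends only on the first $t$.

Now draw $i$ uniformly. The law of those $t$ samples has chi-square divergence

$$\frac{(1+4\kappa^2)^t-1}{M}\le\frac1{16}$$

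from the reference law, so the total variation distance is at most $1/8$. With probability at least $3/4$, the algorithm therefore spends at least $K/2$ episodes at other doors. Its expected regret is at least $3\kappa K/8$. □

**Proof of (b).** Set $\theta=Jt/(24K)$, $L=\lceil\log_2(24t)\rceil$, $w=t(L+1)$ and $H=L+3$. Choose a prime $q\in[12w^2,24w^2]$.

**The game.** At step 1 the AI agent chooses one of $J$ doors. It enters with probability $\theta$, and otherwise moves to an absorbing state with no reward. At steps $2,\dots,L+2$ the human announces tokens $y_0,\dots,y_L\in\mathbb F_q^2$, and the agent announces bits $z'_1,\dots,z'_{L+1}$. The state records the door, the latest token and the latest bit. At the last step, the human decides whether the reward is $0$ or $1$.

**The hypotheses.** A hypothesis $(j,z,f)$ consists of a door, a word $z\in\{0,1\}^L$, and a polynomial $f$ over $\mathbb F_q$ of degree less than $w$. Behind doors other than $j$, the human announces uniform tokens and never pays.

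Behind door $j$, each token is either $(u,f(u))$, called valid, or $(u,f(u)+1)$, with a fresh uniform $u$. The token $y_0$ is valid. For $i\ge1$, the token $y_i$ is valid exactly when $y_{i-1}$ is valid and $z'_i=z_i$. The human pays exactly when $y_L$ is valid. This is a Markov policy.

The policy $\mu_{j,z}$ chooses door $j$ and announces $z$ followed by $0$. It attains the optimal value $\theta$. These policies define $\psi$ and $\mathcal R$, and the bounds on $n^\psi$, $n$, $H$ and $|\mathcal H|$ follow. Two hypotheses differ only after an entry, so $D_\mu(\pi,\pi')^2\le2\theta$.

At each step, the law of $(s_h,a_h)$ under a response is determined by the door, two announced bits, and whether the latest token is valid. So there are at most $8J$ such laws per step. Proposition 5(b) gives the bound on $d$.

**Regret.** Draw $(j,z,f)$ uniformly. The first $t$ entries into door $j$ produce at most $w$ tokens. Draw their first coordinates $u_1,\dots,u_w$ in advance. If these are distinct, then $f(u_1),\dots,f(u_w)$ are independent and uniform. The offset added to each of them is determined by $z$ and the agent's earlier actions. Hence each second coordinate is uniform given the past.

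Consider a reference human who always announces uniform tokens and never pays. We can couple the real run with a run against this human so that they agree unless one of the following events occurs:

1. two of the $u_i$ coincide;
2. the reference run enters door $j$ more than $t$ times;
3. the reference run announces $z$ in one of its first $t$ entries into door $j$.

The reference run is independent of $(j,z)$. The three probabilities are therefore at most $w^2/(2q)$, $\theta K/(Jt)$ and $t2^{-L}$. Each is at most $1/24$.

Outside these events the total reward is zero. It never exceeds the number $X$ of entries, which is binomial with parameters $K$ and $\theta$. Since $\theta K\ge1$, we have $\mathbb EX^2\le2(\theta K)^2$. By Cauchy–Schwarz, the expected reward is at most $\sqrt{\mathbb EX^2/8}\le\theta K/2$. The expected regret is thus at least $\theta K/2=Jt/48$.

**Generalized eluder coefficient.** Let $\pi^*=(j^*,z^*,f^*)$. A hypothesis contributes $\theta$ to the left side of (1) if $(j,z)\ne(j^*,z^*)$, and zero otherwise. Sort the contributing hypotheses into at most $J+L$ groups. Group them by $j$ if $j\ne j^*$, and otherwise by the first index $i$ with $z_i\ne z_i^*$.

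Suppose $\pi=(j,z,f)$ and $\pi'$ lie in the same group, and that $\psi(\pi')$ enters its door. Then it reaches a step at which the transitions under $\pi$ and $\pi^*$ satisfy $\frac12D^2\ge\frac12$:

- If $j\ne j^*$, the token $y_0$ gives $\frac12D^2=1-q^{-1/2}$.
- If $j=j^*$ and $f\ne f^*$, the token $y_0$ gives $\frac12D^2\ge1-w/q$.
- If $j=j^*$ and $f=f^*$, then $\pi$ predicts that $y_i$ is valid, while under $\pi^*$ it is not.

Each pair of episodes whose hypotheses lie in the same group thus adds at least $\theta/2$ to $E$. If the groups that occur have counts $k_g$, then $E\ge\frac\theta4\sum_g(k_g-1)^2$. With $d_0=4\theta(J+L)$, Cauchy–Schwarz gives

$$\theta\sum_gk_g\le\theta\min\{K,J+L\}+\theta\sqrt{(J+L)\sum_g(k_g-1)^2}\le\sqrt{d_0K}+\sqrt{d_0E}.$$

So (1) holds, and $d_{\rm GEC}\le\max\{1,d_0\}$. □

### 8.5 Proof of Proposition 16

**Proof.** Put $q=Kt$ and $\kappa=\frac1{10}\sqrt{t/K}$. The AI agent chooses $a\in\{\pm1\}$. The human chooses $(b,y)\in\{\pm1\}\times\{1,\dots,q\}$, which the next state records. The reward is $\mathbf 1\{a=b\}$.

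Under every hypothesis, $b$ and $y$ are independent. Under $\pi^*$, we have $\mathbb Eb=\kappa$ and $y$ is uniform. There is one further hypothesis for each set $Y$ of $t$ symbols. Under it, $\mathbb Eb=-\kappa$ and $y$ has probability $(1+\mathbf 1\{y\in Y\})/(q+t)$.

All optimal values equal $(1+\kappa)/2$, so MEX maximizes the likelihood. There are two strong types. Both responses have the same function $\ell_\mu$, so $d=1$.

After $k\ge t$ episodes, choose $Y$ to contain the first $t$ observed symbols. Its log-likelihood exceeds that of $\pi^*$ by at least

$$t\log2-1-3\kappa\Big|\sum_{i\le k}b^i\Big|.$$

The subtracted random term has mean at most $3\kappa(\kappa K+\sqrt K)\le0.06t$. By Markov's inequality, it is below $t/2$ with probability at least $0.88$. In that case the display is positive, so MEX selects a false hypothesis and loses $\kappa$. This applies to at least $K/2$ episodes, so the expected regret is at least $0.044\sqrt{Kt}$. □
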